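# Sharp Limits of Lower-Tail Calibration at the Current Best Value in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) uses only the part of a predictive distribution that lies below the current best value, where nothing has been observed. Pion and Vazquez (2026) measure calibration in this region by a thresholded Kolmogorov–Smirnov distance. We determine how small this distance can be made, with exact evaluations and a uniform reference measure on a cube in dimension $d$. The objective belongs to a Matérn reproducing kernel Hilbert space of smoothness $\nu>2$ and has a unique, nondegenerate, interior minimizer.

Consider procedures started from a fixed initial design, and bounded, uniformly nondegenerate classes of such objectives. For recalibrations of standardized kriging errors, including tcGP, the minimax distance is $1$ at every sample size. For tails no heavier than a Pareto tail of index $\alpha$ in the star order, it converges to an explicit constant, which is zero if and only if $\alpha\le d$. In particular, log-concave predictive distributions cannot be uniformly calibrated. With fixed hyperparameters and deterministic rules, the same lower bounds hold along the tcGP sequence itself for a dense set of objectives.

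Conversely, a Pareto tail of index $d$, scaled by an estimated Hessian, is asymptotically calibrated on every dense design. A variant of it can drive EI while keeping both calibration and density of the evaluation points.

## 1 Introduction

We consider the minimization of an expensive function $f$ on $\mathbb X=[-1,1]^d$ from exact evaluations. After $n$ evaluations, Bayesian optimization (BO) assigns a predictive cumulative distribution function (CDF) $\hat F_n(\cdot\mid x)$ to each value $f(x)$. The EI criterion depends on this CDF only below the current best value $m_n$.

Pion and Vazquez (2026) define calibration below a threshold with respect to a measure on $\mathbb X$. Their method, tcGP, recalibrates the standardized errors of a Gaussian process (GP) with a generalized normal distribution. The threshold of interest is $m_n$, but no observation lies below it. They therefore calibrate at a higher threshold, and evaluate the result at $m_n$ with a Kolmogorov–Smirnov distance, the tKS–PIT metric. In their fixed-design experiments, this distance ranges from $0.33$ to $0.99$ across methods and functions. We ask how far it can be reduced.

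A one-dimensional example shows that the absence of data need not be an obstacle. Let $f(x)=(x-a)^2$, where $a\in(0,1/2)$ is unknown, and suppose that the best point is $0$. The improving inputs form the interval $[0,2a]$, and the improvement at $x$ is $w=x(2a-x)$. Hence
$$
\Bigl(1+\frac{w}{x^2}\Bigr)^{-1}=\frac{x}{2a}.
$$
The right side is uniformly distributed when $x$ is uniform on $[0,2a]$. A Pareto tail of index one and scale $x^2$ is thus exactly calibrated, whatever the value of $a$. Its scale comes from the curvature of $f$, and the kriging variance plays no role.

This work makes two contributions, for objectives with a unique nondegenerate interior minimizer in a Matérn space of smoothness $\nu>2$.

The first is a set of lower bounds. They hold in the worst case for any sampling strategy started from a fixed initial design. They also hold for a dense set of individual objectives along the EI sequence of tcGP with fixed hyperparameters and deterministic rules.

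The second is a construction that attains the worst-case bounds, and extends the example to every dimension. The resulting minimax values are as follows.

| Predictive distributions | Minimax tKS–PIT at $m_n$ |
|---|---|
| Recalibrated kriging errors, including tcGP | $1$ for every $n$ |
| Log-concave, with arbitrary dependence on $x$ | tends to $\eta_{d,\infty}>0$ |
| No heavier than Pareto of index $\alpha>d$ | tends to $\eta_{d,\alpha}>0$ |
| No heavier than Pareto of index $\alpha\le d$ | tends to $0$ |

The constants $\eta_{d,\alpha}$ are given in (4). Some smoothness is necessary: for $\nu<2$, the last three entries are at least $1/2$ for every $n$.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the lower bounds, and Section 5 gives the construction and its use with EI. Proofs are in the appendices.

## 2 Related Work

**Tail calibration.** Allen et al. (2025) introduce tail calibration of probabilistic forecasts. Pion and Vazquez (2025, 2026) develop spatial notions of calibration for a deterministic function, and we use their definitions. Shahroudi and Kull (2026) study post-hoc calibration beyond an operational threshold. Petit et al. (2025) modify GP interpolation to improve prediction below a threshold. We know of no earlier lower bound or guarantee for spatial calibration at the current best value.

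**Extreme values in global optimization.** For a random input $X$, the law of $f(X)$ near a nondegenerate minimum has a bounded tail with exponent $d/2$. This fact underlies the estimation of $\min f$ from order statistics (de Haan, 1981; Zhigljavsky and Žilinskas, 2008). The radial law of a uniform point in a convex sublevel set is a tool in pure adaptive search (Patel et al., 1988). We apply it around the best observed point. This yields a pivot that involves neither the minimum nor the minimizer.

**Invariance.** Our lower bound averages over a nearly log-uniform scale, as in classical minimax arguments. The exact calibration of the corresponding predictive distribution is analogous to probability matching for right-invariant priors (Severini et al., 2002).

**Convergence of EI.** Vazquez and Bect (2010) prove density of the EI sequence for a fixed GP model, and Pion and Vazquez (2026) extend their result to tcGP. One of our proofs views the EI maximizer as the minimizer of a confidence bound, in the spirit of Jones (2001). It also uses a standard finite-rank argument for nearby evaluations; see Liu (2027) for a recent version.

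## 3 Background and Problem Setup

### 3.1 Problem Setting and Notation

Let $\mu$ be the uniform distribution on $\mathbb X$. The data are $\mathcal D_n=\{(X_i,f(X_i))\}_{i\le n}$. Let $m_n=\min_{i\le n}f(X_i)$, let $x_n$ be a design point attaining $m_n$, and let $S_n=\{x:f(x)\le m_n\}$.

Predictive CDFs are measurable in $x$. For almost every $x$, they are continuous and strictly increasing. Their *tail* below $m_n$ is
$$
T_n(w\mid x)=\frac{\hat F_n(m_n-w\mid x)}{\hat F_n(m_n\mid x)},\qquad w\ge0 .
$$
Draw $X$ uniformly from $S_n$, and set $W=m_n-f(X)$ and $U=T_n(W\mid X)$. The tKS–PIT metric and the occurrence ratio of Pion and Vazquez (2026), at threshold $m_n$, are
$$
J_n(f)=\sup_{0\le u\le1}|\mathsf P(U\le u)-u|,\qquad
\kappa_n(f)=\frac{\int\hat F_n(m_n\mid x)\,\mu(dx)}{\mu(S_n)} .
$$
Here the probability is over $X$ alone. We set $J_n(f)=0$ if $\mu(S_n)=0$.

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb X$ of a Matérn kernel $k$ of smoothness $\nu$, with norm $\|\cdot\|$. For all values of the variance and lengthscales, it is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm (Bull, 2011, Lemma 3). When $\nu>2$, we fix $0<\gamma<\min(\nu-2,1)$, so that $\mathcal H$ embeds in $C^{2,\gamma}(\mathbb X)$.

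Let $f_n$ and $\sigma_n$ be the zero-mean kriging predictor and standard deviation. For $f\in\mathcal H$, the predictor is an orthogonal projection of $f$. Thus $\|f_n\|\le\|f\|$, and $\|f-f_n\|\to0$ if the design is dense. Moreover,
$$
\sigma_n(x)=\max\{\phi(x):\ \|\phi\|\le1,\ \phi(X_1)=\dots=\phi(X_n)=0\}. \tag{1}
$$
The fill distance is $h_n=\max_x\min_{i\le n}|x-X_i|$.

Let $\mathcal F_L$ be the set of $f\in\mathcal H$ with $\|f\|\le L$ for which some point $x^\star$ satisfies
$$
\operatorname{dist}(x^\star,\partial\mathbb X)\ge1/L,\qquad f(x)-f(x^\star)\ge|x-x^\star|^2/L\quad(x\in\mathbb X).
$$
For $\nu>2$, we call $f$ *regular* if it belongs to some $\mathcal F_L$. Equivalently, $f\in\mathcal H$ has a unique minimizer, which is interior and has a positive definite Hessian. Regular objectives form an open subset of $\mathcal H$.

### 3.2 EI with tcGP

Let $V_\beta$ have density proportional to $\exp(-|v|^\beta)$. The tcGP prediction at $x$ is the law of $f_n(x)+\lambda_n\sigma_n(x)V_{\beta_n}$. The associated EI is
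$$
\rho_n(x)=\mathsf E\bigl(m_n-f_n(x)-\lambda_n\sigma_n(x)V_{\beta_n}\bigr)_+ .
$$
We use the term *fixed-kernel tcGP* when $k$ is fixed and $(\beta_n,\lambda_n)$ stays in a compact subset of $(0,\infty)^2$. In that case, for $f\in\mathcal H$ and distinct initial points, every sequence with $X_{n+1}\in\arg\max\rho_n$ is dense in $\mathbb X$ (Pion and Vazquez, 2026, Proposition 5.3). Their no-empty-ball assumption holds for Matérn kernels (Vazquez and Bect, 2010).

### 3.3 Two Classes of Predictive Distributions

**Recalibrated kriging.** The class $\mathcal K$ consists of the predictions
$$
\hat F_n(z\mid x)=H_n\Bigl(\frac{z-f_n(x)}{\sigma_n(x)}\Bigr),
$$
where $H_n$ is any continuous, strictly increasing CDF chosen from the data. In this class, $f_n$ and $\sigma_n$ may also be computed with a constant mean, variance and lengthscales chosen from the data. The class contains the standard GP and tcGP, with or without maximum likelihood.

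**Tails of bounded heaviness.** For $0<\alpha<\infty$, define the generalized Pareto tail and its inverse by
$$
P_\alpha(y)=(1+y/\alpha)^{-\alpha},\qquad \Lambda_\alpha(u)=\alpha(u^{-1/\alpha}-1).
$$
Set $P_\infty(y)=e^{-y}$ and $\Lambda_\infty(u)=-\log u$. The class $\mathcal T_\alpha$ consists of the predictions such that, for almost every $x$,
$$
w\mapsto\Lambda_\alpha\bigl(T_n(w\mid x)\bigr)/w\quad\text{is nondecreasing.} \tag{2}
$$
This says that the tail is no heavier than $P_\alpha$ in the star order (Barlow and Proschan, 1975). The dependence on $x$ and on the data is unrestricted, and the classes grow as $\alpha$ decreases.

A log-concave density has a log-concave CDF, so it belongs to $\mathcal T_\infty$. This covers every Gaussian predictor, including that of Petit et al. (2025). A Student distribution with $\alpha$ degrees of freedom has $\hat F_n^{-1/\alpha}$ convex (Borell, 1975), so it belongs to $\mathcal T_\alpha$.

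Throughout, $Y$ denotes a random variable with survival function
$$
\mathsf P(Y>y)=\ell(y):=(1+y)^{-d},\qquad y\ge0 . \tag{3}
$$
We set $\eta_{d,\alpha}=0$ for $\alpha\le d$, and
$$
\eta_{d,\alpha}=\min_{\lambda>0}\ \sup_{y\ge0}\,\bigl|P_\alpha(\lambda y)-\ell(y)\bigr|\qquad(d<\alpha\le\infty). \tag{4}
$$
Lemma A.1 shows that this minimum is positive and is attained, at a value that we denote by $\lambda_\alpha^\star$. We also set $\lambda_d^\star=d$, so that $P_d(\lambda^\star_dy)=\ell(y)$. Numerically, $\eta_{1,\infty}\approx0.10$ and $\eta_{2,\infty}\approx0.056$.

## 4 Limits of Calibration at the Current Best Value

### 4.1 tcGP with a Fixed Kernel

We begin with an elementary observation. The conditions under which tcGP is known to converge prevent it from being calibrated on any objective in $\mathcal H$.

**Proposition 4.1.** *Let $f\in\mathcal H$, and run EI with fixed-kernel tcGP. Then $J_n(f)\ge\frac12-o(1)$ along the indices $n$ for which $\mu(S_n)>0$.*

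*Proof.* By (1), $|f-f_n|\le\|f-f_n\|\,\sigma_n$. Since the design is dense, $\|f-f_n\|\to0$. Hence, almost surely,
$$
U\ge\hat F_n(f(X)\mid X)\ge\mathsf P\bigl(V_{\beta_n}\le-\|f-f_n\|/\lambda_n\bigr)=\tfrac12-o(1).\qquad\square
$$

### 4.2 Minimax Lower Bounds

Fix an initial design of size $n_0$ that contains an interior point of $\mathbb X$. A *procedure* selects the later points sequentially and reports predictive CDFs. Both steps may be randomized. For a class $\mathcal C$ of predictions and $n\ge n_0$, define
$$
R_n(\mathcal C)=\inf\ \sup_{f\in\mathcal F_L}\mathsf E\,J_n(f),
$$
where the infimum is over the procedures whose predictions lie in $\mathcal C$.

**Theorem 4.2.** *There is an $L_0$, depending on $k$ and on the initial design, such that for all $L\ge L_0$, $n\ge n_0$ and $0<\alpha\le\infty$:*

1. *$R_n(\mathcal K)=1$;*
2. *$R_n(\mathcal T_\alpha)\ge\eta_{d,\alpha}$;*
3. *if $\nu<2$, then $R_n(\mathcal T_\alpha)\ge1/2$.*

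*Proof.* See Appendix B.2. $\square$

The first two bounds arise when the data are compatible with $x_n$ being the exact minimizer. The gradient at $x_n$ is then uncertain over arbitrarily many orders of magnitude.

### 4.3 Lower Bounds along the EI Sequence

The proof of Theorem 4.2 places the minimizer close to an initial point. The next result shows that EI also produces this situation by itself, infinitely often on a single objective.

**Theorem 4.3.** *Let $\nu>2$. Generate the design from a fixed initial design of distinct points by EI with fixed-kernel tcGP, using deterministic data-based rules for $(\beta_n,\lambda_n)$ and for ties. Let the reported CDFs be any deterministic function of the data, possibly different from those used by EI. In each case below, the stated property holds on a dense subset of the regular objectives.*

1. *If the reported CDFs lie in $\mathcal K$, then $\limsup_nJ_n(f)=1$.*
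2. *If they lie in $\mathcal T_\alpha$, then $\limsup_nJ_n(f)\ge\eta_{d,\alpha}$.*
3. *Without any restriction on their class, $\limsup_n\kappa_n(f)=\infty$.*

*Proof.* See Appendix B.3. $\square$

The joint selection criterion of Pion and Vazquez (2026), evaluated at $m_n$, is at least $|1-\kappa_n|$. By the third statement, no deterministic reporting rule keeps it bounded along this sequence for all regular objectives.

## 5 A Pareto Tail That Attains the Limit

### 5.1 Description of the Method

Let $A_n$ be a positive definite estimate of the Hessian of $f$ at $x_n$. For $d\le\alpha\le\infty$, define
$$
q_n(x)=\tfrac12(x-x_n)^{\mathsf T}A_n(x-x_n),\qquad
T_n(w\mid x)=P_\alpha\bigl(\lambda^\star_\alpha\,w/q_n(x)\bigr). \tag{5}
$$
These tails belong to $\mathcal T_\alpha$. For $\alpha=d$, they reduce to
$$
T_n(w\mid x)=\Bigl(1+\frac{w}{q_n(x)}\Bigr)^{-d}.
$$
The predictive CDF on $[m_n,\infty)$ does not affect $J_n$ and can be taken from any model.

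**Proposition 5.1.** *Let $f\in C^2(\mathbb X)$. Suppose that $S_n$ is convex and contained in the interior of $\mathbb X$, and that*
$$
e^{-\varepsilon}A_n\preceq\nabla^2f(x)\preceq e^{\varepsilon}A_n\qquad(x\in S_n).
$$
*Then the tail (5) satisfies $J_n(f)\le\eta_{d,\alpha}+\varepsilon/e$.*

*Proof.* See Appendix B.4. $\square$

This bound holds for any design and any sample size. For $\alpha=d$ it does not depend on the dimension, and it gives exact calibration for a quadratic function with known Hessian.

From now on, $A_n$ is the Hessian of $f_n$ at $x_n$, with every eigenvalue below $1/\log(n+1)$ raised to that value.

**Theorem 5.2.** *Let $\nu>2$ and $d\le\alpha\le\infty$. There is a constant $C=C(k,L,\gamma)$ such that, for every $f\in\mathcal F_L$ and every design, the tail (5) satisfies*
$$
J_n(f)\le\eta_{d,\alpha}+Ch_n^{\gamma}.
$$
*Consequently, in the setting of Theorem 4.2 and for every $0<\alpha\le\infty$,*
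$$
\eta_{d,\alpha}\le R_n(\mathcal T_\alpha)\le\eta_{d,\alpha}+O(n^{-\gamma/d}).
$$

*Proof.* See Appendix B.5. $\square$

For $\alpha=\infty$, the tail (5) is that of a Laplace distribution centered at $m_n$. Thus $\eta_{d,\infty}$ is also the limiting minimax value over log-concave densities.

**Remark 5.3.** Uninformative forecasts can pass a probability integral transform test by varying their quantiles artificially from one input to another (Zhao et al., 2020). The Pareto tail does not work in this way. The proof of Lemma B.2 shows that, under the least favorable mixture of objectives, the conditional law of the improvement given $x$ is asymptotically a Pareto law of index $d$. Its scale is asymptotically the quadratic form in (5), with the true Hessian.

### 5.2 EI with the Pareto Tail

The new tail can also be used to choose the evaluation points. Let $\hat F_n$ be the CDF of fixed-kernel tcGP, and set
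$$
e_n=(m_n-f_n)_++\sigma_n,\qquad s_n=\min\bigl(q_n,\sqrt{e_n}\,\bigr),\qquad \alpha_n=\max(d,1+1/n).
$$
Define $\tilde F_n=\hat F_n$ on $[m_n,\infty)$, and
$$
\tilde F_n(m_n-w\mid x)=\hat F_n(m_n\mid x)\Bigl(1+\frac{w}{s_n(x)}\Bigr)^{-\alpha_n},\qquad w\ge0 .
$$
At design points, the prediction remains the observed value. The cap $\sqrt{e_n}$ makes the scale vanish there, and $\alpha_n>1$ keeps EI finite when $d=1$. The EI criterion of $\tilde F_n$ is
$$
\tilde\rho_n(x)=\frac{\hat F_n(m_n\mid x)\,s_n(x)}{\alpha_n-1}.
$$
It is continuous, zero at the design points and positive elsewhere.

**Theorem 5.4.** *Let $\nu>2$ and $f\in\mathcal H$. Start from distinct points, and let $X_{n+1}\in\arg\max\tilde\rho_n$. Then $(X_n)$ is dense in $\mathbb X$. If $f$ is regular, the predictions $\tilde F_n$ also satisfy*
$$
J_n(f)=O(h_n^\gamma)\to0,\qquad \Bigl|\mu(S_n)-\int\tilde F_n(m_n\mid x)\,\mu(dx)\Bigr|\to0 .
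$$

*Proof.* See Appendix B.6. $\square$

The second quantity is the occurrence discrepancy of Pion and Vazquez (2026) at $m_n$. Theorem 5.4 keeps the conclusion of their convergence result, and replaces the error $1/2$ of Proposition 4.1 by a vanishing one.

## 6 Discussion and Limitations

For regular objectives, the shape of the predictive tail below the current best value can be calibrated without observations in that region. Two changes to tcGP achieve this. The scale follows the curvature of the objective, and the tail is polynomial with index $d$. The first change alone lowers the minimax error from $1$ to $\eta_{d,\infty}$, and the second removes the remainder. The total probability of improvement behaves differently: along the tcGP sequence, no deterministic rule controls it in relative terms for all regular objectives.

The guarantees require exact evaluations and a unique nondegenerate interior minimizer. Boundary minimizers are not covered, and the minimax value for $\nu\le2$ is not determined. Theorem 4.2 lets the objective depend on the initial design, and Theorem 4.3 gives a dense set of objectives, which need not be typical. We make no claim that the Pareto tail reduces optimization error, and we report no experiments.

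# Appendices

Appendix A studies the constant $\eta_{d,\alpha}$, and Appendix B proves the results of Sections 4 and 5. The letters $c$ and $C$ denote positive constants that may change from line to line, and $|S|$ is the volume of $S$.

## A Generalized Pareto Tails

**Lemma A.1.** *Let $d<\alpha\le\infty$. The minimum in (4) is attained and is positive. Moreover, there is a function $\Psi:[0,1]\to[-1,1]$ with the following properties.*

*(a) For every random variable $U$ in $[0,1]$, $\ \mathsf E\Psi(U)\le\sup_u|\mathsf P(U\le u)-u|$.*

*(b) For every continuous, strictly decreasing tail $T$ satisfying (2), and every $s>0$, $\ \mathsf E\Psi(T(sY))\ge\eta_{d,\alpha}$.*

*Proof.* Let $E_\lambda(y)=P_\alpha(\lambda y)-\ell(y)$. As $\lambda$ increases from $0$ to $\infty$, the quantity $\sup E_\lambda$ decreases continuously from $1$ to $0$, and $\sup(-E_\lambda)$ increases continuously from $0$ to $1$. The latter is always positive, because $P_\alpha$ decays faster than $\ell$. The two are therefore equal at some $\lambda=\lambda_\alpha^\star$. This value minimizes their maximum, and their common value is $\eta:=\eta_{d,\alpha}>0$.

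Fix this $\lambda$. Since $E_\lambda$ vanishes at $0$ and at infinity, there are $y_1,y_2>0$ with $E_\lambda(y_1)=\eta$ and $E_\lambda(y_2)=-\eta$. The inequality $E_\lambda(y)>0$ is equivalent to $\lambda y<\Lambda_\alpha(\ell(y))$. The right side equals $\alpha((1+y)^{d/\alpha}-1)$, or $d\log(1+y)$ if $\alpha=\infty$. It is concave and vanishes at $0$. Hence $\{E_\lambda>0\}$ is an interval with left endpoint $0$, and $y_1<y_2$.

Set $K=y_2/y_1>1$ and $u_i=P_\alpha(\lambda y_i)$. Then
$$
u_1=\ell(y_1)+\eta,\qquad u_2=\ell(y_2)-\eta,\qquad \Lambda_\alpha(u_2)=K\Lambda_\alpha(u_1).
$$
For $\theta\in(0,1)$, let $h(y)=(1-\theta)\ell(Ky)-\theta\ell(y)$. Its derivative is
$$
h'(y)=d(1+y)^{-d-1}\Bigl[\theta-(1-\theta)K\Bigl(\frac{1+y}{1+Ky}\Bigr)^{d+1}\Bigr].
$$
The bracket is increasing in $y$. Choose $\theta$ so that it vanishes at $y_1$. Then $h$ attains its global minimum at $y_1$. Define
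$$
\Psi(u)=\theta\bigl(u_1-\mathbf 1\{u\le u_1\}\bigr)+(1-\theta)\bigl(\mathbf 1\{u\le u_2\}-u_2\bigr).
$$
Property (a) is immediate.

For (b), let $w_i$ solve $T(w_i)=u_i$, so that $w_1<w_2$. Condition (2) gives $\Lambda_\alpha(u_2)/w_2\ge\Lambda_\alpha(u_1)/w_1$, that is, $w_2\le Kw_1$. With $y=w_1/s$,
$$
\begin{aligned}
\mathsf E\Psi(T(sY))&=\theta\bigl(u_1-\ell(y)\bigr)+(1-\theta)\bigl(\ell(w_2/s)-u_2\bigr)\\
&\ge\theta u_1-(1-\theta)u_2+h(y)\\
&\ge\theta u_1-(1-\theta)u_2+h(y_1)=\eta .\qquad\square
\end{aligned}
$$

## B Proofs

### B.1 Two Auxiliary Lemmas

The first lemma is a standard sampling inequality; see Wendland (2005) for the method.

**Lemma B.1.** *If $\nu>2$ and $\phi\in\mathcal H$ vanishes at $X_1,\dots,X_n$, then $\|\phi\|_{C^2}\le Ch_n^\gamma\|\phi\|$.*

*Proof.* Let $K$ be a large constant depending on $d$. If $Kh_n>2$, the Sobolev embedding gives the claim. Otherwise, fix $x$ and a cube $Q\subset\mathbb X$ of side $Kh_n$ containing $x$. Let $p$ be the second-order Taylor polynomial of $\phi$ at $x$.

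At the design points in $Q$, we have $|p|\le Ch_n^{2+\gamma}\|\phi\|$. Every point of $Q$ is within $(1+\sqrt d)h_n$ of one of them. Markov's inequality gives $\sup_Q|\nabla p|\le C_d(Kh_n)^{-1}\sup_Q|p|$. For $K$ large, it follows that $\sup_Q|p|\le Ch_n^{2+\gamma}\|\phi\|$. Two more applications of Markov's inequality bound the first and second derivatives of $p$ at $x$. $\square$

For the second lemma, fix the data $\mathcal D_n$ and the reported CDFs. Suppose that $g\in\mathcal H\cap C^2(\mathbb X)$ interpolates the data, and that $x_n$ is its unique minimizer, interior and nondegenerate. Let $\chi$ be a smooth cutoff that equals $1$ near $x_n$ and vanishes at all other design points. Set
$$
\psi(x)=(x-x_n)_{[1]}\,\chi(x),\qquad g_\tau=g-\tau\psi,
$$
where the subscript $[1]$ denotes the first coordinate. Every $g_\tau$ interpolates the data.

**Lemma B.2.** *In this setting:*

*(a) $\kappa_n(g_\tau)\to\infty$ as $\tau\downarrow0$.*

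*(b) If the CDFs lie in $\mathcal K$, then $J_n(g_\tau)\to1$ as $\tau\downarrow0$.*

*(c) For every $\delta>0$, there is a probability measure $\pi$ on $(0,\delta]$, depending only on $g$, $\psi$ and $\delta$, such that all CDFs in $\mathcal T_\alpha$ satisfy $\int J_n(g_\tau)\,\pi(d\tau)\ge\eta_{d,\alpha}-\delta$.*

*Proof.* Translate so that $x_n=0$ and $m_n=0$. Then $c|x|^2\le g(x)\le C|x|^2$. The set $S^\tau=\{g_\tau\le0\}$ lies in a ball of radius $O(\tau)$ around $0$. For small $\tau$, it therefore equals $\{g(x)\le\tau x_{[1]}\}$ and contains the ball $\{C|x|^2\le\tau x_{[1]}\}$. So there is a $\tau_1\le\delta$ such that this description holds and
$$
c\tau^d\le|S^\tau|\le C\tau^d\qquad(0<\tau\le\tau_1). \tag{6}
$$

*(a)* The numerator of $\kappa_n$ is positive and does not depend on $\tau$, so the claim follows from (6).

*(b)* The functions $\psi$ and $g-f_n$ belong to $\mathcal H$ and vanish on the design. By (1) and equivalence of norms, both are bounded in absolute value by $C\sigma_n$. The constant depends on the fitted model but not on $\tau$. On $S^\tau$, away from the design,
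$$
v:=\frac{g_\tau-f_n}{\sigma_n}\ge-C,\qquad 0\le\frac{W}{\sigma_n}\le\frac{\tau\psi}{\sigma_n}\le C\tau .
$$
The CDF $H_n$ is uniformly continuous and $H_n(-C)>0$. Hence $U=H_n(v)/H_n(v+W/\sigma_n)$ tends to $1$ uniformly, and $J_n(g_\tau)\to1$.

*(c)* We may assume $\alpha>d$. For $0<\tau_0<\tau_1$, consider the two measures
$$
\begin{aligned}
Q(d\tau,dx)&=\tau^{-d-1}\,\mathbf 1\{\tau_0\le\tau\le\tau_1\}\,\mathbf 1\{x\in S^\tau\}\,d\tau\,dx,\\
Q'(d\tau,dx)&=\tau^{-d-1}\,\mathbf 1\{\tau\ge\tau(x)\}\,\mathbf 1\{x\in S^{\tau_1}\setminus S^{\tau_0}\}\,d\tau\,dx,
\end{aligned}
$$
where $\tau(x)=g(x)/x_{[1]}$. Up to a null set, a point $x\in S^{\tau_1}$ belongs to $S^\tau$, $\tau\le\tau_1$, exactly when $\tau\ge\tau(x)$.

The measures differ only where $x\in S^{\tau_0}$ or $\tau>\tau_1$. By (6), the total variation of $Q-Q'$ is at most
$$
\frac{|S^{\tau_0}|\tau_0^{-d}+|S^{\tau_1}|\tau_1^{-d}}{d}\le C,
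$$
whereas $Q$ has mass at least $c\log(\tau_1/\tau_0)$. After normalization, their total variation distance is thus at most $C/\log(\tau_1/\tau_0)$. From now on, both are normalized.

Let $\pi$ be the law of $\tau$ under $Q$. Given $\tau$, the point $x$ is uniform on $S^\tau$. Define
$$
w=\tau x_{[1]}-g(x)=g(x)\Bigl(\frac{\tau}{\tau(x)}-1\Bigr).
$$
Under $Q$, this is the improvement of $g_\tau$ at $x$. Under $Q'$ and given $x$, the ratio $\tau/\tau(x)$ exceeds $t\ge1$ with probability $t^{-d}$. So $w$ has the conditional law of $g(x)Y$. Applying the two parts of Lemma A.1,
$$
\begin{aligned}
\int J_n(g_\tau)\,\pi(d\tau)&\ge\mathsf E_Q\Psi\bigl(T_n(w\mid x)\bigr)\\
&\ge\mathsf E_{Q'}\Psi\bigl(T_n(w\mid x)\bigr)-\frac{C}{\log(\tau_1/\tau_0)}\\
&\ge\eta_{d,\alpha}-\frac{C}{\log(\tau_1/\tau_0)} .
\end{aligned}
$$
Taking $\tau_0$ small completes the proof. $\square$

### B.2 Proof of Theorem 4.2

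Let $X_1$ be an interior initial point, and translate coordinates so that $X_1=0$. Let $g(x)=|x|^2$ and
$$
L_0=\max\{\|g\|+1,\ 2,\ 2/\operatorname{dist}(0,\partial\mathbb X)\}.
$$

Run the procedure on $g$ up to time $n$. Let $E_\varrho$ be the event that no design point satisfies $0<|X_i|\le\varrho$. Its probability tends to $1$ as $\varrho\downarrow0$. Consider any perturbation of $g$ that is supported in $\{|x|\le\varrho\}$ and vanishes at $0$. On $E_\varrho$, with the same internal randomness, it produces the same data and the same reported CDFs.

**Statements 1 and 2.** Take the cutoff $\chi$ of Lemma B.2 supported in this ball. For small $\tau$, the function $g_\tau$ has Hessian at least $I$, its minimizer is close to $0$, and $\|g_\tau\|\le\|g\|+1$. So $g_\tau\in\mathcal F_L$.

For $\mathcal K$, Lemma B.2(b) and Fatou's lemma give $\sup_f\mathsf EJ_n(f)\ge\mathsf P(E_\varrho)$. For $\mathcal T_\alpha$, the measure $\pi$ in Lemma B.2(c) does not depend on the run. Averaging over it gives
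$$
\sup_f\mathsf EJ_n(f)\ge\mathsf P(E_\varrho)\,\eta_{d,\alpha}-\delta .
$$
Let $\delta\downarrow0$ and then $\varrho\downarrow0$.

**Statement 3.** Fix $\nu<b<a<2$. Let $\varphi(\xi)=\exp(-1/(1-|\xi|^2))$ for $|\xi|<1$, extended by zero. For small $r<\varrho/3$, choose $y$ with $|y|=2r$, and define
$$
g^\tau(x)=|x|^2-\tau\varphi\bigl((x-y)/r\bigr),\qquad r^a\le\tau\le r^b .
$$

We first check that $g^\tau\in\mathcal F_L$ for small $r$. The perturbation has norm at most $C\tau r^{-\nu}$, which tends to $0$. Since $r^2/\tau\to0$, the function $\xi\mapsto g^\tau(y+r\xi)/\tau$ converges to $-\varphi$ in $C^2$ on the unit ball, uniformly in $\tau$. The limit has a unique nondegenerate minimum. So $g^\tau$ has a minimizer $x^\star$ in the ball $B(y,r)$, and on that ball
$$
g^\tau(x)-g^\tau(x^\star)\ge c\tau r^{-2}|x-x^\star|^2\ge|x-x^\star|^2 .
$$
Outside the ball, the same difference is at least $|x|^2+c\tau\ge|x-x^\star|^2/2$. This proves the claim.

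Work on $E_\varrho$, where $m_n=0$. The sublevel set of $g^\tau$ contains $B(y,r/2)$ and is contained in $B(y,r)\cup\{0\}$. Fix $u\in(0,1/2)$ and let $K=\Lambda_\alpha(u)/\Lambda_\alpha(1-u)$. By (2), for almost every $x$, the values $w$ with $u<T_n(w\mid x)\le1-u$ form an interval of length at most $\log K$ on the logarithmic scale.

At fixed $x$, the improvement $w=\tau\varphi((x-y)/r)-|x|^2$ satisfies $\partial\log w/\partial\log\tau\ge1$ wherever it is positive. The corresponding values of $\log\tau$ therefore also have measure at most $\log K$. Draw $\log\tau$ uniformly from its range. Fubini's theorem gives
$$
\mathsf E_\tau\,\mathsf P(u<U\le1-u)\le\frac{2^d\log K}{(a-b)\log(1/r)} .
$$
On the other hand, $2J_n\ge1-2u-\mathsf P(u<U\le1-u)$. Let $r\downarrow0$, then $u\downarrow0$, then $\varrho\downarrow0$. $\square$

### B.3 Proof of Theorem 4.3

Because the rules are deterministic, two objectives that agree at the first $n$ points of a run produce the same first $n+1$ points and the same CDFs at time $n$.

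**Lemma B.3.** *Let $f$ be regular, $N\ge n_0$ and $\varepsilon>0$. There is a regular $g$ with $\|g-f\|<\varepsilon$ that agrees with $f$ at the first $N$ points of its run, and whose minimizer is evaluated in the run on $g$.*

*Proof.* Decrease $\varepsilon$ so that every function within $\varepsilon$ of $f$ is regular. The run on $f$ is dense, so there is an $N'\ge N$ with $\|f-f_{N'}\|<\varepsilon/2$. Let $g_0=f_{N'}$, with minimizer $x^\star$, and consider the run on $g_0$. Its first $N'$ points are unchanged, and its kriging predictor equals $g_0$ at all times $n\ge N'$.

If this run evaluates $x^\star$, take $g=g_0$. Otherwise, by density, there are infinitely many *record times* $n\ge N'$, at which $g_0(X_{n+1})<m_n$.

*Step 1: each selected point minimizes a perturbation of $g_0$.* At a record time, set
$$
\sigma^+_n=\sigma_n(X_{n+1}),\qquad
u_n=\frac{m_n-g_0(X_{n+1})}{\lambda_n\sigma_n^+}>0,\qquad
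b_n=\lambda_n\mathsf E[-V_{\beta_n}\mid V_{\beta_n}\le u_n]>0 .
$$
For every $x$,
$$
\rho_n(x)\ge\mathsf E\bigl[(m_n-g_0(x)-\lambda_n\sigma_n(x)V_{\beta_n})\mathbf 1\{V_{\beta_n}\le u_n\}\bigr]
=\mathsf P(V_{\beta_n}\le u_n)\bigl(m_n-g_0(x)+b_n\sigma_n(x)\bigr),
$$
with equality at $X_{n+1}$. Since $X_{n+1}$ maximizes $\rho_n$, it minimizes $g_0-b_n\sigma_n$.

Let $\phi_n$ attain the maximum in (1) at $X_{n+1}$. Then $\phi_n\le\sigma_n$, with equality at $X_{n+1}$. So $X_{n+1}$ also minimizes $g_0-b_n\phi_n$. This function agrees with $g_0$ at the first $n$ points, and its run therefore selects $X_{n+1}$.

By symmetry of $V_\beta$, we have $b_n\le2\lambda_n\mathsf E[|V_{\beta_n}|\mathbf 1\{|V_{\beta_n}|\ge u_n\}]\le C/u_n$. If $u_n$ is unbounded over the record times, choose one with $b_n<\varepsilon/2$ and take $g=g_0-b_n\phi_n$. It remains to exclude the case where $u_n$ is bounded.

*Step 2: bounded $u_n$ allows at most linear convergence.* In this case, $b_n\ge c$ by compactness. Let $r_n=|x_n-x^\star|$, which is positive and tends to $0$. The gap $m_n-g_0(x^\star)$ is comparable to $r_n^2$. At a record time,
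$$
cr_n^2\le m_n-g_0(x^\star)\le\rho_n(x^\star)\le\rho_n(X_{n+1})\le\lambda_n\sigma_n^+\bigl(u_n+\mathsf E|V_{\beta_n}|\bigr)\le C\sigma_n^+ . \tag{7}
$$
Moreover, $|X_{n+1}-x_n|\le Cr_n$ and $\phi_n(x_n)=0$. By Lemma B.1, $\|\phi_n\|_{C^2}\to0$. A Taylor expansion at $X_{n+1}$ yields
$$
cr_n^2\le\phi_n(X_{n+1})\le Cr_n|\nabla\phi_n(X_{n+1})|+o(r_n^2).
$$
Thus $|\nabla\phi_n(X_{n+1})|\ge cr_n$ at all late record times.

At such times $X_{n+1}$ is interior, so $\nabla g_0(X_{n+1})=b_n\nabla\phi_n(X_{n+1})$. Since $|\nabla g_0(x)|\le C|x-x^\star|$, we obtain
$$
r_{n+1}\ge cr_n . \tag{8}
$$

*Step 3: a rank bound.* Let $D=(d+1)(d+2)/2$, and fix an integer $M$ with $\gamma M>(2+\gamma)D$. Let $y_1,\dots,y_M$ be the points selected at $M$ consecutive late record times. Let $r$ be the value of $r_n$ at the first of these times. All the $y_j$ lie within $Cr$ of $x^\star$.

Let $d_j$ be the distance in $\mathcal H$ from $k(\cdot,y_j)$ to the span of $k(\cdot,y_i)$, $i<j$. It is at least the value of $\sigma_n^+$ at the time when $y_j$ was selected. The best point does not change between record times, so (7) and (8) give
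$$
\prod_{j=1}^Md_j\ge c_Mr^{2M}.
$$

On the other hand, $\mathcal H$ embeds in $C^{2,\gamma}$. By Taylor's formula, each $k(\cdot,y_j)$ is within $Cr^{2+\gamma}$ of the span of the representers of the derivatives of order at most two at $x^\star$. This span has dimension at most $D$. The linear map $\mathbb R^M\to\mathcal H$ with columns $k(\cdot,y_j)$ thus has bounded singular values, and at most $D$ of them exceed $C_Mr^{2+\gamma}$. Their product equals $\prod_jd_j$. Hence
$$
c_Mr^{2M}\le C_Mr^{(2+\gamma)(M-D)} .
$$
By the choice of $M$, this is false for small $r$. $\square$

*Proof of Theorem 4.3.* We treat statement 2 first. Let $f^{(0)}$ be regular, and let $\varepsilon_0$ be so small that the closed ball of radius $\varepsilon_0$ around it contains only regular objectives. We construct $f^{(j)}$, $n_j$ and $\varepsilon_j$ for $j\ge1$ by induction.

Apply Lemma B.3 to $f^{(j-1)}$, with $N=n_{j-1}$ and $\varepsilon=\varepsilon_{j-1}/4$. Choose $n_j>n_{j-1}$ after the time at which the minimizer of the resulting $g$ is evaluated. By Lemma B.2(c), there is an arbitrarily small $\tau>0$ such that $f^{(j)}=g_\tau$ satisfies
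$$
J_{n_j}(f^{(j)})>\eta_{d,\alpha}-1/j . \tag{9}
$$
Take $\tau$ small enough that $\|f^{(j)}-f^{(j-1)}\|\le\varepsilon_{j-1}/2$, and that $f^{(j)}$ is strictly convex on a ball containing its sublevel set at $m_{n_j}$. The level set $\{f^{(j)}=m_{n_j}\}$ is then null.

Inequality (9) persists under small perturbations that preserve the first $n_j$ observations. Indeed, such perturbations leave the reported CDFs unchanged. As their norm tends to zero, the indicator of the sublevel set converges almost everywhere, and so do the values $T_{n_j}(W\mid x)$ on the limiting set. The law of $U$ therefore converges weakly, and the Kolmogorov–Smirnov distance to the uniform law is lower semicontinuous under weak convergence. Choose $\varepsilon_j\le\varepsilon_{j-1}/2$ so that (9) holds for all such perturbations of norm at most $\varepsilon_j$.

The sequence $f^{(j)}$ converges to a function $f$ with $\|f-f^{(j)}\|\le\varepsilon_j$ for every $j\ge0$. This function is regular and agrees with $f^{(j)}$ at the first $n_j$ points. It thus satisfies (9) for every $j\ge1$. Since $f^{(0)}$ was arbitrary and $\varepsilon_0$ can be arbitrarily small, statement 2 follows.

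For statements 1 and 3, replace (9) by $J_{n_j}>1-1/j$ or by $\kappa_{n_j}>j$. These follow from Lemma B.2(b) and B.2(a), respectively, and are stable for the same reason. $\square$

### B.4 Proof of Proposition 5.1

Assume $\mu(S_n)>0$. Write the uniform point of $S_n$ as $X=x_n+r\omega$, with $|\omega|=1$. By convexity, the ray in direction $\omega$ meets $S_n$ in a segment $0\le r\le R(\omega)$. Given $\omega$, the variable $(r/R(\omega))^d$ is uniform on $[0,1]$. Hence
$$
Y=R(\omega)/r-1
$$
has the law (3).

Since $S_n$ lies in the interior of $\mathbb X$, the function $f$ equals $m_n$ at both ends of the segment. The error formula for linear interpolation gives a point $\xi\in S_n$ such that
$$
W=\tfrac12\,\omega^{\mathsf T}\nabla^2f(\xi)\,\omega\;\;r\,(R(\omega)-r).
$$
Dividing by $q_n(X)=\frac12\,\omega^{\mathsf T}A_n\omega\;r^2$, we get
$$
e^{-\varepsilon}Y\le W/q_n(X)\le e^{\varepsilon}Y . \tag{10}
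$$

The density of $\log Y$ is at most
$$
\max_{y>0}\ d\,y(1+y)^{-d-1}=(1+1/d)^{-d-1}\le1/e .
$$
So $|\mathsf P(W/q_n(X)\ge y)-\ell(y)|\le\varepsilon/e$ for all $y>0$.

For $u=P_\alpha(\lambda_\alpha^\star y)$, the event $\{U\le u\}$ is $\{W/q_n(X)\ge y\}$. Therefore
$$
|\mathsf P(U\le u)-u|\le\varepsilon/e+|\ell(y)-P_\alpha(\lambda^\star_\alpha y)|\le\varepsilon/e+\eta_{d,\alpha}.\qquad\square
$$

### B.5 Proof of Theorem 5.2

Since $J_n\le1$, it suffices to consider small $h_n$. Then $n$ is large, because $h_n\ge cn^{-1/d}$.

Let $f\in\mathcal F_L$. Its Hessian is $\gamma$-Hölder with constant $CL$, and $\nabla^2f(x^\star)\succeq(2/L)I$. Some design point lies within $h_n$ of $x^\star$, so $m_n-f(x^\star)\le Ch_n^2$. By quadratic growth,
$$
S_n\subset B(x^\star,Ch_n). \tag{11}
$$
For small $h_n$, this ball is interior and $\nabla^2f\succeq I/L$ on it. Thus $S_n$ is convex.

Lemma B.1, applied to $f-f_n$, and the Hölder bound give
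$$
|\nabla^2f_n(x_n)-\nabla^2f(x)|\le Ch_n^\gamma\qquad(x\in S_n).
$$
In particular, the eigenvalue floor in $A_n$ is inactive. Proposition 5.1 applies with $\varepsilon=Ch_n^\gamma$, which proves the first claim.

For the second, continue the initial design by a sequence with $h_n=O(n^{-1/d})$. Use (5) if $\alpha\ge d$. If $\alpha<d$, use the tail of index $d$, which belongs to $\mathcal T_d\subset\mathcal T_\alpha$. The lower bound is Theorem 4.2. $\square$

### B.6 Proof of Theorem 5.4

**Density.** Suppose that some $\tilde x\in\mathbb X$ is at positive distance from the whole sequence. A smooth bump centered at $\tilde x$ and (1) show that $\inf_n\sigma_n(\tilde x)>0$. The quantities $m_n$ and $f_n(\tilde x)$ are bounded, and $(\beta_n,\lambda_n)$ stays in a compact set. Hence $\hat F_n(m_n\mid\tilde x)\ge c$.

The eigenvalue floor gives $q_n(\tilde x)\ge c/\log(n+1)$. Since $X_{n+1}$ maximizes $\tilde\rho_n$, we have, for all $n\ge n_0$,
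$$
\sqrt{e_n(X_{n+1})}\ge(\alpha_n-1)\tilde\rho_n(X_{n+1})\ge(\alpha_n-1)\tilde\rho_n(\tilde x)\ge\frac{c}{\log(n+1)} . \tag{12}
$$

Among $X_N,\dots,X_{2N}$, two points $X_i$ and $X_{n+1}$, with $i\le n$, are within $CN^{-1/d}$ of each other. Bounded subsets of $\mathcal H$ are uniformly Lipschitz. By (1), this gives $\sigma_n(X_{n+1})\le CN^{-1/d}$. It also gives
$$
m_n-f_n(X_{n+1})\le f_n(X_i)-f_n(X_{n+1})\le CN^{-1/d}.
$$
So $e_n(X_{n+1})\le CN^{-1/d}$, which contradicts (12) for large $N$. The sequence is therefore dense, and $h_n\to0$.

**Calibration.** Let $f$ be regular and $n$ large. By Theorem 5.2, the tail $(1+w/q_n)^{-d}$ has error $O(h_n^\gamma)$. The tail of $\tilde F_n$ differs from it in two ways.

First, when $d=1$, its index is $1+1/n$. This changes $U$ by at most $1/n=O(h_n^\gamma)$.

Second, its scale is capped where $q_n^2>e_n$. By (1),
$$
W\le(m_n-f_n(X))_++\|f\|\,\sigma_n(X)\le Ce_n(X).
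$$
When the cap is active, we thus have $W/q_n(X)\le Cq_n(X)\le Ch_n^2$, by (11). By (10) and the bound $\mathsf P(Y\le y)\le d\,y$, this event has probability $O(h_n^2)$. Hence $J_n(f)=O(h_n^\gamma)$.

Finally, $\mu(S_n)\to0$ by (11). For each $x\ne x^\star$, we have $\sigma_n(x)\to0$ and $f_n(x)-m_n\to f(x)-f(x^\star)>0$. It follows that $\tilde F_n(m_n\mid x)=\hat F_n(m_n\mid x)\to0$. Dominated convergence gives the last claim. $\square$
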